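# A SHORT PROOF OF THE CONVERGENCE RATES OF THE KERNEL DENSITY ESTIMATOR FOR CONTINUOUS TIME PROCESSES ON A RIEMANNIAN MANIFOLD

Claude

*Autonomous unpublished manuscript*

**Résumé.** Kouadio, Monsan et Yao ont énoncé des vitesses de convergence pour l'estimateur à noyau de la densité d'un processus stationnaire à temps continu, polynomialement mélangeant, à valeurs dans une variété riemannienne compacte. Sous leurs hypothèses, nous en donnons une démonstration courte et complète. La vitesse presque sûre ponctuelle découle d'un simple moment d'ordre quatre, et leur hypothèse de continuité uniforme devient inutile.

**Mots-clés.** *Estimateur à noyau, variété riemannienne, mélange fort, inégalité maximale.*

**Abstract.** Kouadio, Monsan and Yao stated convergence rates for the kernel estimator of the $C^2$ marginal density of a stationary, polynomially mixing, continuous time process on a compact Riemannian manifold. We give a short and complete proof of these rates under their assumptions on the kernel, the joint densities, the mixing coefficients and the bandwidth. The pointwise almost sure rate is deduced from one fourth moment bound. No coupling, exponential inequality or continuous time Borel–Cantelli lemma is needed. The proof also removes their hypothesis that the rescaled error has uniformly continuous paths, and lowers the factor $(\log T)^{1/2}$ in the stochastic error to $(\log T)^{1/4+\varepsilon}$.

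**Keywords.** *Kernel density estimation, Riemannian manifold, strong mixing, maximal inequality.*

## 1 Introduction

Kernel density estimation on a known Riemannian manifold was studied by Pelletier (2005) for independent data, and by Abdillahi Isman et al. (2024) for mixing sequences. For continuous time processes in Euclidean space we refer to Bosq (1997, 1998). Kouadio, Monsan and Yao, cited below as KMY, join these two settings. They state rates in mean square, in integrated mean square, in probability and almost surely. We regard the last one, their Theorem 3.4, as the main theorem, and we prove all four.

The communication of KMY contains no proofs, but it indicates Bosq's route to the almost sure rate, and this route is our point of comparison. It needs a tail bound that is integrable in the horizon $T$. Such a bound comes from an exponential inequality, itself obtained by blocking and coupling. One then applies a Borel–Cantelli lemma in continuous time, which requires the rescaled error to have uniformly continuous paths. KMY assume this property.

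We avoid integrable tails by treating many horizons at once. We group the values of $T$ so that $T$ and the bandwidth $h_T$ vary by bounded factors within a group. Only $O(\log T)$ groups occur before time $T$, so a bounded fourth moment for each group is enough. The only fact about mixing that we quote is the covariance inequality for bounded variables.

The individual tools are classical. The bias computation is that of Pelletier (2005), and the variance bound condenses the argument of Bosq (1998). Cutting a product at its largest time gap is a standard device; see Billingsley (1968), Doukhan and Louhichi (1999) and, for density estimators, Ragache and Wintenberger (2006). The dyadic maximal argument is of the type found in Móricz (1976). Integrating the kernel by parts goes back to Nadaraya (1965). The closest work in method that we know of is Doukhan et al. (2010), who obtain almost sure rates for kernel density estimates from maximal inequalities for weakly dependent sequences. Our contribution is to combine these tools, through the grouping of horizons, into a proof of the statement of KMY.

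## 2 General framework

Let $(\mathcal M,g)$ be a compact Riemannian manifold without boundary, of dimension $d$, with distance $d_g$, volume measure $\mu$ and open balls $B(x,h)$. Let $(X_t,\ t\in\mathbb R)$ be a measurable, strictly stationary process in $\mathcal M$, with marginal density $f$ with respect to $\mu$.

Put $r=h^*/2$, where $h^*\le \operatorname{inj}(\mathcal M)$ is the radius used by KMY. Any $r\in\,]0,\operatorname{inj}(\mathcal M)[$ would do. For $y=\exp_x v$ with $\|v\|\le r$, let $\theta_x(y)=|g_x(v)|^{1/2}$ be the volume density, so that $d\mu(y)=\theta_x(y)\,dv$. By compactness, $\theta_x(y)$ lies between two positive constants independent of $x$ and $y$. In particular $\mu(B(x,h))\le Ch^d$ for $h\le r$.

### 2.1 The kernel density estimator

The estimator is
$$
f_T(x)=\frac1{Th_T^d}\int_0^T \frac{K\big(d_g(x,X_t)/h_T\big)}{\theta_x(X_t)}\,dt ,
$$
where the integrand is zero when $X_t\notin B(x,h_T)$.

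### Assumptions

Let $\alpha(u)$ be the supremum of $|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|$ over $t\in\mathbb R$, $A\in\sigma(X_s,\,s\le t)$ and $B\in\sigma(X_s,\,s\ge t+u)$. It is nonincreasing in $u$. We write $|\cdot|$ for the Lebesgue measure of a set.

**HK.** The kernel $K:\mathbb R_+\to\mathbb R$ is Lipschitz, vanishes outside $[0,1]$, and satisfies $\int_{\mathbb R^d}K(\|v\|)\,dv=1$.

**Hh$_T$.** The bandwidth satisfies $0<h_T<r$, $h_T\to0$ and $Th_T^d\to\infty$.

**Hf.** The density $f$ is of class $C^2$.

**H($\Gamma,q$).** There are $q\in\,]2,\infty]$ and a Borel set $\Gamma\subset\mathbb R^2$ containing the diagonal such that:

1. for $(s,t)\notin\Gamma$, the pair $(X_s,X_t)$ has a density $f_{(X_s,X_t)}$, and we put $\tilde f_{s,t}=f_{(X_s,X_t)}-f\otimes f$;
2. for each $x$, $\ \delta_{x,q}:=\sup_{(s,t)\notin\Gamma}\|\tilde f_{s,t}(\exp_x\cdot\,,\exp_x\cdot)\|_{L^q}<\infty$, the norm being taken over $\{\|v\|<r\}^2$;
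3. $l_\Gamma:=\limsup_{T\to\infty}T^{-1}\,|\Gamma\cap[0,T]^2|<\infty$.

**M($\gamma,\beta$).** For $(s,t)\notin\Gamma$, we have $\alpha(|s-t|)\le\gamma|s-t|^{-\beta}$.

Each of these follows from the assumption of the same name in KMY, who take the $L^q$ norm over all of $\mathbb R^{2d}$.

## 3 Consistency results

All the results below assume the five conditions above, together with the condition of KMY
$$
\beta\ge\frac{2(q-1)}{q-2},\qquad\text{equivalently}\qquad \Big(2-\frac2q\Big)\Big(1-\frac1\beta\Big)\ge1. \tag{1}
$$
For $q=\infty$ it reads $\beta\ge2$.

### 3.1 Rate in mean squared error

**Theorem 3.1.** We have
$$
\sup_{x\in\mathcal M}\mathbb E\big(f_T(x)-f(x)\big)^2=O\Big(h_T^4+\frac1{Th_T^d}\Big).
$$

### 3.2 Rate in mean integrated squared error

**Theorem 3.2.** We have
$$
\int_{\mathcal M}\mathbb E\big(f_T(x)-f(x)\big)^2d\mu(x)=O\Big(h_T^4+\frac1{Th_T^d}\Big).
$$

### 3.3 Convergence in probability

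**Theorem 3.3.** If $Th_T^{d+4}/\log T\to0$, then for each $x\in\mathcal M$,
$$
f_T(x)-f(x)=o_p\bigg(\Big(\frac{\log T}{Th_T^d}\Big)^{1/2}\bigg).
$$

### 3.4 Almost sure convergence

**Theorem 3.4.** Suppose that $\beta\ge3$ and that, for some $a>0$, some $\kappa>1+3/\beta$ and all large $T$,
$$
T\mapsto Th_T^a\ \text{ is nondecreasing},\qquad Th_T^{\kappa d}\ge1. \tag{2}
$$
Then for each $x\in\mathcal M$ and $\varepsilon>0$, almost surely,
$$
f_T(x)-f(x)=O(h_T^2)+o\bigg(\frac{(\log T)^{1/4+\varepsilon}}{(Th_T^d)^{1/2}}\bigg). \tag{3}
$$
If moreover $Th_T^{d+4}/\log T\to0$, then
$$
f_T(x)-f(x)=o_{a.s.}\bigg(\Big(\frac{\log T}{Th_T^d}\Big)^{1/2}\bigg). \tag{4}
$$

**This contains Theorem 3.4 of KMY.** That theorem asserts (4), with $O$ in place of $o$, under $Th_T^{d+4}/\log T\to0$, the path continuity hypothesis, and two further conditions.

- Their condition (6) says that $Th_T^{a}/\log T$ is increasing for $a=d(\beta+1)/(\beta-1)$. Hence $Th_T^a$ is increasing.
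- Their condition (7), which is defined only for $\beta>3$ in their range $\beta\ge3$, says that $Th_T^{\kappa d}$ tends to infinity even after division by certain logarithmic factors. Here $\kappa=(\beta+1)/(\beta-3)$, which exceeds $1+3/\beta$.

So (2) holds. For example, with $h_T=T^{-1/(d+4)}$, their condition (7) requires $\beta>d+3$, whereas (2) holds as soon as $\beta>3d/4$.

## 4 Proofs

Let $0<h\le h_0:=\min(1,r/2)$ and put $p=h^d\le1$. Call a Borel function $\varphi$ *$h$-local* if $|\varphi|\le\mathbf 1_{B(x,h)}$ for some $x$. For such a function, set
$$
\xi_t=\varphi(X_t)-\mathbb E\varphi(X_t),\qquad c(u)=\mathbb E\,\xi_0\xi_u,\qquad S_\varphi(I)=\int_I\xi_t\,dt .
$$
Constants $C$ never depend on $\varphi$, $x$, $h$, $T$ or the interval $I$. Since $f$ is bounded,
$$
|\xi_t|\le2,\qquad \mathbb E|\xi_t|\le Cp,\qquad |c(u)|\le Cp .
$$

We use the covariance inequality (Bosq, 1998, Chapter 1). If $U$ and $V$ are bounded, and measurable for $\sigma(X_s,\,s\le t)$ and $\sigma(X_s,\,s\ge t+u)$ respectively, then
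$$
|\operatorname{Cov}(U,V)|\le4\alpha(u)\|U\|_\infty\|V\|_\infty. \tag{5}
$$

### 4.1 The second moment

**Lemma 4.1.** We have $\alpha(u)\le Cu^{-\beta}$ for all $u>0$. Moreover, $\int_0^\infty|c(u)|\,du\le Cp$ for every $h$-local $\varphi$.

*Proof.* Call a Borel set $A\subset\,]0,\infty[$ *exceptional* if $(s,s+u)\in\Gamma$ for all $s\ge0$ and $u\in A$. In that case $|\Gamma\cap[0,T]^2|\ge(T-R)\,|A\cap[0,R]|$ for $T>R$. Dividing by $T$, and letting $T$ and then $R$ tend to infinity, gives $|A|\le l_\Gamma$.

The set $\{u:\alpha(u)>\gamma u^{-\beta}\}$ is exceptional. So for $u>2l_\Gamma$ some $u'\in[u/2,u]$ lies outside it, and $\alpha(u)\le\alpha(u')\le2^\beta\gamma u^{-\beta}$. For $u\le2l_\Gamma$, use $\alpha\le1$. This proves the first claim.

Cover $\mathcal M$ by finitely many balls $B(x_i,r/2)$. Each $B(x,h)$ lies in some $B(x_i,r)$. Hence, for $(s,t)\notin\Gamma$, the norm of $\tilde f_{s,t}$ in $L^q(B(x,h)^2,\mu\otimes\mu)$ is at most $C\max_i\delta_{x_i,q}$. If $(s,s+u)\notin\Gamma$ for some $s$, stationarity and Hölder's inequality therefore give
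$$
|c(u)|=\Big|\iint\varphi(y)\varphi(z)\tilde f_{s,s+u}(y,z)\,d\mu(y)\,d\mu(z)\Big|\le Cp^{2-2/q}.
$$
The lags $u$ at which this bound fails thus form an exceptional set, and on that set we use $|c(u)|\le Cp$. Also $|c(u)|\le Cu^{-\beta}$ everywhere, by (5). Consequently,
$$
\int_0^\infty|c(u)|\,du\le Cl_\Gamma\,p+C\int_0^\infty\min\big(p^{2-2/q},u^{-\beta}\big)\,du\le Cp+Cp^{(2-2/q)(1-1/\beta)}.
$$
By (1), this is at most $Cp$. ∎

*Proof of Theorems 3.1, 3.2 and 3.3.* Take $T$ large enough that $h=h_T\le h_0$. In normal coordinates,
$$
\mathbb Ef_T(x)=\int_{\|v\|\le1}K(\|v\|)\,f(\exp_x(hv))\,dv .
$$
The Hessian of $f$ is bounded, so Taylor's formula along geodesics gives
$$
f(\exp_x(hv))=f(x)+h\langle\operatorname{grad}f(x),v\rangle+O(h^2),
$$
uniformly in $x$ and $\|v\|\le1$. The linear term is odd in $v$ and integrates to zero. Hence
$$
\sup_x|\mathbb Ef_T(x)-f(x)|\le Ch_T^2. \tag{6}
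$$
Up to a constant factor, $\varphi=K(d_g(x,\cdot)/h)/\theta_x$ is $h$-local. By Lemma 4.1,
$$
\operatorname{Var}f_T(x)=\frac{\mathbb E\,S_\varphi([0,T])^2}{(Tp)^2}\le\frac{2T}{(Tp)^2}\int_0^\infty|c(u)|\,du\le\frac C{Th_T^d}.
$$
This proves Theorem 3.1. Theorem 3.2 follows because $\mu(\mathcal M)<\infty$. Under the hypothesis of Theorem 3.3, the mean squared error is $o\big(\log T/(Th_T^d)\big)$, and Markov's inequality concludes. ∎

### 4.2 The fourth moment

**Lemma 4.2.** Let $\beta\ge3$ and $\kappa>1+3/\beta$. If $\varphi$ is $h$-local and $Tp^\kappa\ge1$, then
$$
\mathbb E\sup_{0\le t\le T}S_\varphi([0,t])^4\le C(Tp)^2 .
$$

*Proof.* Fix $b\in\,]2,3[$ so close to $3$ that $1+b/\beta\le\kappa(b-2)$. Then
$$
T^{b-2}p^{1+b/\beta}\ge(Tp^\kappa)^{b-2}\ge1. \tag{7}
$$

Let $t_1<t_2<t_3<t_4$ have gaps $u_1,u_2,u_3$, and let $u=u_k$ be a largest gap. Put $U=\xi_{t_1}\cdots\xi_{t_k}$ and $V=\xi_{t_{k+1}}\cdots\xi_{t_4}$. The product $\mathbb EU\,\mathbb EV$ is $0$ for $k=1$ or $3$, and is $c(u_1)c(u_3)$ for $k=2$.

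The quantity $|\operatorname{Cov}(U,V)|$ is at most $C\,\mathbb E|\xi_{t_1}|\le Cp$. It is also at most $Cu^{-\beta}$, by (5) and Lemma 4.1. A weighted geometric mean of these two bounds gives
$$
|\mathbb E\,\xi_{t_1}\xi_{t_2}\xi_{t_3}\xi_{t_4}|\le|c(u_1)c(u_3)|+Cp^{1-b/\beta}u^{-b}.
$$
Let $I$ be an interval of length $\ell$. We integrate over ordered quadruples in $I$, in the variables $t_1,u_1,u_2,u_3$, and use Lemma 4.1:
$$
\begin{aligned}
\mathbb E\,S_\varphi(I)^4&\le24\,\ell\bigg[\ell\Big(\int_0^\infty|c|\Big)^2+Cp^{1-b/\beta}\int_0^\ell3u^{2-b}\,du\bigg]\\
&\le C\big(\ell^2p^2+\ell^{4-b}p^{1-b/\beta}\big).
\end{aligned}
$$
For $\ell=2^{-j}T$ with $j\ge0$, inequality (7) shows that this is at most $C(Tp)^2\,2^{-(4-b)j}$.

Let $\mathcal D_j$ be the partition of $[0,T]$ into $2^j$ equal intervals. By the binary expansion of $t/T$, the interval $[0,t]$ is, up to a null set, a disjoint union of at most one interval from each $\mathcal D_j$. Bounding a maximum of fourth powers by their sum, we obtain
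$$
\begin{aligned}
\Big\|\sup_{t\le T}|S_\varphi([0,t])|\Big\|_4&\le\sum_{j\ge0}\Big(\sum_{I\in\mathcal D_j}\mathbb E\,S_\varphi(I)^4\Big)^{1/4}\\
&\le C(Tp)^{1/2}\sum_{j\ge0}2^{-(3-b)j/4}.
\end{aligned}
$$
The series converges because $b<3$. ∎

### 4.3 Proof of Theorem 3.4

Fix $x$. Choose $T_0\ge2$ such that (2) and $h_T\le h_0$ hold for $T\ge T_0$.

*Separating the bandwidth from the process.* For $0<\rho\le h_0$, put
$$
N_\rho(t)=S_{\psi_\rho}([0,t]),\qquad \psi_\rho=\mathbf 1_{B(x,\rho)}/\theta_x .
$$
This is continuous in $t$ and jointly measurable in $(\omega,\rho)$. Since $K$ is Lipschitz and $K(1)=0$, we have for all $z\ge0$
$$
K(z/h)=-\frac1h\int_0^hK'(\rho/h)\,\mathbf 1_{\{z<\rho\}}\,d\rho .
$$
Fubini's theorem then gives
$$
Th_T^d\,|f_T(x)-\mathbb Ef_T(x)|\le\frac{\|K'\|_\infty}{h_T}\int_0^{h_T}|N_\rho(T)|\,d\rho. \tag{8}
$$

*Grouping the horizons.* For $m\ge1$, let
$$
J_m=\{T\ge T_0:\ 2^m\le T^2h_T^a<2^{m+1}\}.
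$$
We ignore the empty $J_m$. By (2), $T^2h_T^a\to\infty$. So each $J_m$ is bounded, and every large $T$ lies in some $J_{m(T)}$, with $m(T)\to\infty$. Since $h_T\le1$, we have $m(T)\le2\log_2T$.

The functions $T$ and $Th_T^a$ are nondecreasing, and their product varies by a factor at most $2$ on $J_m$. Hence each of them does, and so does their quotient $h_T^a$. With $\tau_m=\sup J_m$ and $\eta_m=\sup_{T\in J_m}h_T$, it follows that for $T\in J_m$,
$$
\tau_m/2\le T\le\tau_m,\qquad 2^{-1/a}\eta_m\le h_T\le\eta_m,\qquad \tau_m\eta_m^{\kappa d}\ge1 .
$$
By (8), for all $T\in J_m$,
$$
(Th_T^d)^{1/2}\,|f_T(x)-\mathbb Ef_T(x)|\le CW_m,\qquad
W_m:=\frac1{\eta_m}\int_0^{\eta_m}\frac{\sup_{t\le\tau_m}|N_\rho(t)|}{(\tau_m\eta_m^d)^{1/2}}\,d\rho. \tag{9}
$$

*Conclusion.* Up to a constant factor, every $\psi_\rho$ with $\rho\le\eta_m$ is $\eta_m$-local. Jensen's inequality and Lemma 4.2 therefore give $\mathbb EW_m^4\le C$.

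The series $\sum_m m^{-1-4\varepsilon}W_m^4$ thus has finite expectation. Its terms tend to zero almost surely, which means that $W_m=o(m^{1/4+\varepsilon})$ almost surely. Together with (9), the bound $m(T)\le2\log_2T$ and (6), this proves (3).

Finally, $Th_T^{d+4}/\log T\to0$ means that $h_T^2=o\big((\log T/(Th_T^d))^{1/2}\big)$. Taking $\varepsilon=1/4$ in (3) gives (4). ∎

## References

Abdillahi Isman, M., Nefzi, W., Mbaye, P., Khardani, S. and Yao, A.-F. (2024), Kernel density estimation for a stochastic process with values in a Riemannian manifold, *Journal of Nonparametric Statistics*.

Billingsley, P. (1968), *Convergence of Probability Measures*, Wiley.

Bosq, D. (1997), Parametric rates of nonparametric estimators and predictors for continuous time processes, *The Annals of Statistics*, 25(3):982–1000.

Bosq, D. (1998), *Nonparametric Statistics for Stochastic Processes: Estimation and Prediction*, second edition, Springer.

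Doukhan, P., Klesov, O. and Lang, G. (2010), Rates of convergence in some SLLN under weak dependence conditions, *Acta Scientiarum Mathematicarum (Szeged)*, 76.

Doukhan, P. and Louhichi, S. (1999), A new weak dependence condition and applications to moment inequalities, *Stochastic Processes and their Applications*, 84:313–342.

Kouadio, D. G.-A., Monsan, V. and Yao, A.-F., Kernel density estimation for continuous time processes on Riemannian manifold, conference communication.

Móricz, F. (1976), Moment inequalities and the strong laws of large numbers, *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 35:299–314.

Nadaraya, E. A. (1965), On non-parametric estimates of density functions and regression curves, *Theory of Probability and its Applications*, 10:186–190.

Pelletier, B. (2005), Kernel density estimation on Riemannian manifolds, *Statistics & Probability Letters*, 73(3):297–304.

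Ragache, N. and Wintenberger, O. (2006), Convergence rates for density estimators of weakly dependent time series, arXiv:math/0603254.
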